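# A Short Proof of Linear Convergence for Greedy VLSI Circuit Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Wong reduced several circuit sizing problems to unary geometric programs and solved these by adjusting one variable at a time. Their main result is that this greedy algorithm converges linearly from every feasible starting solution, provided that the bounds on the variables are positive and finite and that each variable $x_k$ has a term in $x_k$ or $1/x_k$ alone. We prove this result, with the same convergence ratio and a smaller error constant, from a single one-sided inequality between two runs of the algorithm. The proof uses no derivatives, convexity, logarithms, series or fixed point theorem. Without the condition on the terms, the same inequality gives convergence to an optimal solution, though without a rate. We also recover the $O(n\log(1/\varepsilon))$ runtime for circuits of bounded fan-in that satisfy the condition. As in the original, the implied constant depends on the convergence ratio and the size bounds.

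**Keywords:** VLSI design, unary geometric programming, gate sizing, wire sizing, coordinate descent, linear convergence

## 1. Introduction

Enlarging a gate or a wire segment lowers its resistance but raises the capacitance that other components must drive. Under the Elmore delay model [6], the choice of sizes is a geometric program, as Fishburn and Dunlop [8] observed for transistors. Cong and Leung [5] sized wires by optimizing one segment at a time. Chen, Chu and Wong [2] combined such local steps with Lagrangian relaxation to size gates and wires together. Chu and Wong proved that the local steps converge linearly, first for interconnect trees [3] and then for the following class of problems [4].

**Definition 1.** A *unary geometric program* is a problem of the form

$$
\begin{aligned}
\text{Minimize}\quad &u(x)=\sum_{i}\frac{\alpha_i}{x_i}+\sum_i\beta_ix_i+\sum_{i\ne j}\gamma_{ij}\frac{x_i}{x_j}\\
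\text{subject to}\quad &L_i\le x_i\le U_i\quad(1\le i\le n),
\end{aligned}
$$

where $\alpha_i,\beta_i,\gamma_{ij}\ge0$ and $0<L_i\le U_i<\infty$.

Positivity of the $L_i$ is implicit in [4], whose estimates divide by them. Starting solutions are always feasible.

The main result of [4] assumes that $\alpha_k+\beta_k>0$ for every $k$. It bounds the relative error after $t$ iterations by $(1+\Delta)\Delta\sigma^t/(1-\sigma)$, where $\Delta$ and $\sigma<1$ are the constants defined in section 3.2. The proof there has three stages. The first bounds the ratio of consecutive iterates from both sides, with six cases for the size constraints. The second estimates an infinite product of these ratios by logarithmic series. The third identifies the limit as optimal by convexity and a sign analysis of the gradient.

In this paper, we prove the bound $\Delta\sigma^t$ under the same assumption. We show that if one solution is at most $1+\rho$ times another, then after one iteration on each it is at most $1+\sigma\rho$ times the other. An optimal solution is never moved by the algorithm, so it can serve as either of the two. This gives the upper and the lower error bound at once, and leaves no product to estimate and no limit to identify.

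The closest later work known to us is by Rautenbach and Szegedy [10], who gave a simplified proof of linear convergence when all $\alpha_k$ are positive or all $\beta_k$ are positive. That hypothesis is narrower than the one in [4]; it excludes $x_1+x_2/x_1+1/x_2$, for example. We quote their result from memory and have not been able to compare the proofs step by step, so the two may share ideas. Luo and Tseng [9] proved linear convergence of coordinate descent for a much larger class of convex problems. Their theory also yields the convergence in our theorem 2, but not the explicit ratio $\sigma$.

The ingredients of our proof are known. The estimates (5) below, and their combination by the inequality of the means, appear for consecutive iterates in the appendix of [4]. Lemma 3 of that paper compares a run with the optimal solution in the case $\rho=0$. Measuring distance by ratios goes back to Thompson [11] and underlies the power control framework of Yates [12]. Feyzmahdavian, Johansson and Charalambous [7] use an additive one-sided inequality, exchange its two arguments, and show that it survives truncation to an interval. The passage from single coordinates to a full iteration is the usual Gauss–Seidel argument [1]. Our contribution is to arrange these steps so that nothing else is needed.

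Section 2 describes the circuit problem. Section 3, which can be read on its own, contains the convergence proofs. Section 4 derives the runtime.

## 2. Circuit sizing as a unary geometric program

This section records the model of [2,4] in a form suited to section 4.

### 2.1. Delay model

A combinational circuit has $n$ components, each a gate or a wire segment. We write $k\to j$ when the output of $k$ is connected to an input of $j$, with one arc for each connection. There are $m$ arcs, and the components are numbered so that $k\to j$ implies $k<j$. Let $w_k=1$ for a wire segment and $w_k=0$ for a gate.

At size $x_k$, component $k$ has resistance $\hat r_k/x_k$ and capacitance $c_k=\hat c_kx_k+f_k$ (per input pin, for a gate). Its output may also carry a fixed load $\ell_k$. All these constants are non-negative. The capacitance driven by the output of $k$ is

$$
C_k=\ell_k+\sum_{j:\,k\to j}(c_j+w_jC_j),\tag{1}
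$$

and the Elmore delay of $k$ is $(\hat r_k/x_k)(C_k+w_kc_k/2)$.

### 2.2. Weighted formulation

The objective is a non-negative weighted sum of component delays, input driver delays, area and power. Up to an additive constant, it is

$$
u(x)=\sum_k\mu_k\frac{\hat r_k}{x_k}\Bigl(C_k+\frac{w_kc_k}{2}\Bigr)+\sum_kd_k(c_k+w_kC_k)+\sum_kb_kx_k.\tag{2}
$$

Here $\mu_k\ge0$ is the weight of the delay of $k$, $d_k\ge0$ is the weighted resistance of the input drivers attached directly to $k$, and $b_k\ge 0$ accounts for area and power.

By (1), each $C_k$ is an affine function of $x_{k+1},\dots,x_n$ with non-negative coefficients. Minimizing (2) within the size bounds is therefore a unary geometric program. The Lagrangian relaxation subproblems of [2,4] have this form.

## 3. Greedy algorithm for unary geometric programs

Section 3.1 states the algorithm. Section 3.2 proves the main result, and section 3.3 deduces convergence for programs that do not meet its hypothesis. Inequalities between vectors are read coordinatewise. We assume that every variable occurs in $u$, since any other variable can be deleted.

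### 3.1. The greedy algorithm

For each $k$, let

$$
A_k(x)=\sum_{i\ne k}\gamma_{ik}x_i,\qquad B_k(x)=\sum_{j\ne k}\frac{\gamma_{kj}}{x_j},\qquad P_k=A_k+\alpha_k,\qquad Q_k=B_k+\beta_k.
$$

Each of $P_k$ and $Q_k$ is either always positive or identically zero, and they are not both zero.

**Lemma 1.** *When the other variables are held fixed, the unique value of $x_k$ in $[L_k,U_k]$ that minimizes $u$ is*

$$
T_k(x)=\min\Bigl\{U_k,\ \max\Bigl\{L_k,\ \sqrt{P_k(x)/Q_k(x)}\Bigr\}\Bigr\},\tag{3}
$$

*where the quotient is read as $+\infty$ if $Q_k=0$.*

*Proof.* The part of $u$ that depends on $x_k$ is

$$
\frac{P_k}{x_k}+Q_kx_k=\Bigl(\sqrt{P_k/x_k}-\sqrt{Q_kx_k}\Bigr)^2+2\sqrt{P_kQ_k}.
$$

It strictly decreases for $x_k<\sqrt{P_k/Q_k}$ and strictly increases for $x_k>\sqrt{P_k/Q_k}$. □

**Greedy algorithm.**

- **S1.** Choose a feasible $x$.
- **S2.** For $k=1,\dots,n$ in turn, replace $x_k$ by $T_k(x)$.
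- **S3.** Return to S2.

One execution of S2 is an *iteration*. We denote its result by $S(x)$ and write $x^{(t)}=S^t(x^{(0)})$. By lemma 1, any adjustment that changes a variable strictly lowers $u$. In particular, $S(x^*)=x^*$ for every optimal solution $x^*$.

### 3.2. Convergence rate of the greedy algorithm

We use the constants of [4], reading $0/0$ as $0$:

$$
\phi_k=\frac{A_k(U)}{P_k(U)},\qquad\theta_k=\frac{B_k(L)}{Q_k(L)},\qquad\sigma=\max_k\frac{\phi_k+\theta_k}{2},\qquad\Delta=\max_k\frac{U_k-L_k}{L_k}.
$$

We always have $\sigma\le1$, and $\sigma<1$ if $\alpha_k+\beta_k>0$ for all $k$. Since $A_k$ is largest at $U$ and $B_k$ is largest at $L$, every feasible $x$ satisfies

$$
A_k(x)\le\phi_kP_k(x),\qquad B_k(x)\le\theta_kQ_k(x).\tag{4}
$$

**Lemma 2.** *Let $x$ and $y$ be feasible and let $\rho\ge0$. If $x\le(1+\rho)y$, then $S(x)\le(1+\sigma\rho)S(y)$.*

*Proof.* For all $i$, we have $x_i\le(1+\rho)y_i$ and $1/y_i\le(1+\rho)/x_i$. So by (4),

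$$
\begin{aligned}
P_k(x)&\le P_k(y)+\rho A_k(y)\le(1+\phi_k\rho)P_k(y),\\
Q_k(y)&\le Q_k(x)+\rho B_k(x)\le(1+\theta_k\rho)Q_k(x).
\end{aligned}\tag{5}
$$

The geometric mean of $1+\phi_k\rho$ and $1+\theta_k\rho$ is at most their arithmetic mean, which is at most $1+\sigma\rho$. Hence

$$
\sqrt{P_k(x)/Q_k(x)}\le(1+\sigma\rho)\sqrt{P_k(y)/Q_k(y)}.
$$

(If $Q_k=0$, both sides are $+\infty$.) The other two entries of (3) also satisfy $L_k\le(1+\sigma\rho)L_k$ and $U_k\le(1+\sigma\rho)U_k$. As min and max are monotone,

$$
T_k(x)\le(1+\sigma\rho)T_k(y).\tag{6}
$$

Now carry out S2 on $x$ and $y$ side by side. Because $\sigma\le1$, each adjustment preserves $x\le(1+\rho)y$, so (6) applies at every step. At the end, it has been applied to every coordinate. □

**Theorem 1.** *Suppose that $\alpha_k+\beta_k>0$ for all $k$. Then the optimal solution $x^*$ is unique, and the greedy algorithm converges to it from every starting solution. For all $t\ge0$ and all $i$,*

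$$
\left|\frac{x_i^{(t)}-x_i^*}{x_i^*}\right|\le\Delta\sigma^t.
$$

*Proof.* Any feasible $x$ and $y$ satisfy $x\le U\le(1+\Delta)L\le(1+\Delta)y$. Applying lemma 2 $t$ times gives

$$
S^t(x)\le(1+\Delta\sigma^t)S^t(y).\tag{7}
$$

Let $x^*$ be any optimal solution; one exists by compactness. Since $S(x^*)=x^*$, applying (7) to $x^{(0)}$ and $x^*$ in both orders yields

$$
1-\Delta\sigma^t\le\frac1{1+\Delta\sigma^t}\le\frac{x_i^{(t)}}{x_i^*}\le1+\Delta\sigma^t.
$$

As $\sigma<1$, the iterates converge to $x^*$. This holds for every optimal solution, so there is only one. □

Theorem 1 contains theorem 2 and lemma 5 of [4], and lemma 4 of [4] follows by applying (7) to $x$ and $S(x)$ in both orders. The proof is unchanged if each iteration visits the variables in a different order.

### 3.3. Optimality for arbitrary unary geometric programs

Theorem 1 of [4] puts no condition on $\alpha_k$ and $\beta_k$, but starts the algorithm at $L$. We obtain it, for every starting solution, by the standard device of adding a small proximal term.

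**Theorem 2.** *For every unary geometric program and every starting solution, the greedy algorithm converges to an optimal solution.*

*Proof.* Let $z$ be a limit point of the iterates. The values $u(x^{(t)})$ are non-increasing, and $u$ and $S$ are continuous, so $u(S(z))=u(z)$. Therefore no adjustment moves $z$.

Given $\rho>0$, some iterate satisfies both $x^{(t)}\le(1+\rho)z$ and $z\le(1+\rho)x^{(t)}$. By lemma 2 and $\sigma\le1$, so do all later iterates. Hence $x^{(t)}\to z$.

For $\delta>0$, consider the objective

$$
u_\delta(x)=u(x)+\delta\sum_i\Bigl(\frac{x_i}{z_i}+\frac{z_i}{x_i}\Bigr),
$$

which satisfies the hypothesis of theorem 1. The point $z$ minimizes both $u$ and the added sum in each variable separately. So the greedy algorithm for $u_\delta$, started at $z$, stays at $z$. By theorem 1, $u_\delta(z)\le u_\delta(x)$ for every feasible $x$. Letting $\delta\to0$ gives $u(z)\le u(x)$. □

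## 4. Runtime of the greedy algorithm on VLSI circuits

We now return to the objective (2). Section 4.1 bounds the cost of an iteration by the two-pass method of [2,4], and section 4.2 combines this bound with theorem 1. Arithmetic operations, comparisons and square roots take unit time.

### 4.1. Cost of one iteration

**Lemma 3.** *For the objective (2), an iteration can be performed in $O(n+m)$ time.*

*Proof.* Let $N_{ik}$ be the number of directed paths from $i$ to $k$ that have at least one arc and whose interior vertices are all wire segments. Unfolding (1) shows that $C_i-\sum_kN_{ik}c_k$ is constant. Collecting the coefficients of $1/x_k$ and of $x_k$ in (2), we find

$$
P_k=\mu_k\hat r_k\Bigl(C_k+\frac{w_kf_k}{2}\Bigr),\qquad Q_k=b_k+\hat c_kR_k,\tag{8}
$$

where $R_k=d_k+\sum_iN_{ik}(\mu_i\hat r_i/x_i+w_id_i)$. Grouping the paths by their last arc gives

$$
R_k=d_k+\sum_{i:\,i\to k}\Bigl(\frac{\mu_i\hat r_i}{x_i}+w_iR_i\Bigr).\tag{9}
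$$

First compute $C_n,\dots,C_1$ by (1). Then, for $k=1,\dots,n$, compute $R_k$ by (9) and adjust $x_k$ by (8) and (3). Since $C_k$ depends only on variables with index greater than $k$, and $R_k$ only on variables with index less than $k$, each stored value is current when it is used. Each pass handles every component and every arc once. □

### 4.2. Total runtime

The hypothesis $\alpha_k+\beta_k>0$ can be checked from (8). It holds when $b_k>0$, as happens when area has positive weight. It also holds when $\mu_k\hat r_k>0$ and component $k$ drives some fixed capacitance.

**Theorem 3.** *Suppose that the objective (2) satisfies $\alpha_k+\beta_k>0$ for all $k$, and let $0<\varepsilon\le1/2$. From any starting solution, the greedy algorithm reaches relative error at most $\varepsilon$ in every variable after $t$ iterations and $O((n+m)t)$ time, where $t$ is the least positive integer with $\Delta\sigma^t\le\varepsilon$. For circuits of bounded fan-in, the runtime is $O(n\log(1/\varepsilon))$, with a constant depending only on $\Delta$, $\sigma$ and the fan-in bound.*

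*Proof.* The first statement follows from theorem 1 and lemma 3. For the second, bounded fan-in gives $m=O(n)$, and $\sigma^t\le e^{-(1-\sigma)t}$ gives

$$
t\le1+\frac{\ln\bigl((1+\Delta)/\varepsilon\bigr)}{1-\sigma}.\qquad\square
$$

This is theorem 3 of [4]. There, as here, the runtime is linear in $n$ over any family of circuits of bounded fan-in for which $\Delta$ and $1/(1-\sigma)$ stay bounded.

## 5. Conclusion

We have derived the convergence results of Chu and Wong from one implication:

$$
x\le(1+\rho)y\quad\Longrightarrow\quad S(x)\le(1+\sigma\rho)S(y).
$$

When $\alpha_k+\beta_k>0$ for all $k$, comparing a run with an optimal solution bounds the relative error by $\Delta\sigma^t$, and the runtime bound for circuits follows. When this condition fails, a perturbation of the objective shows that the algorithm still converges to an optimal solution from every feasible start.
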